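\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\pb}{\bar p}
\newcommand{\Tu}{\overline{T}}
\newcommand{\Tl}{\underline{T}}

\title{\LARGE \bf The Worst-Case Effect of Probability Weighting\\ in Multi-Target Attacker-Defender Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far probability weighting can move the true expected loss in the multi-target security game of Abdallah, Cason, Bagchi and Sundaram. Suppose that both players assign the same values to the assets, that these values sum to one, and that attack success probabilities are log-convex in defense, concave in attack and below $1/e$. Let $V$ be the loss under rational play. We characterize the extreme equilibrium losses exactly, over all numbers of assets, budgets and success functions. For a defender with a Prelec weighting function $w$ of parameter $\alpha<1$, the worst loss is asymptotic to $w(V)/(e\alpha\log(1/V))$ as $V\to0$, which eventually exceeds every positive power of $V$. If she moves first against a rational attacker, it is exactly $w(V)$. In contrast, weighting by the attacker never brings the loss below $eV^2$, and the exponent $2$ is sharp for every Prelec parameter below one. For exponential success functions and a rational attacker, we also treat arbitrary valuations. There we prove that bias moves defense toward the more valuable assets, and we characterize the valuations under which more bias never lowers the loss. For suitable other valuations, the defender's bias lowers a small loss $v$ to $(1+o(1))e^2v^2$, and it cannot lower it further.
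\end{abstract}

\section{Introduction}

The operator of a cyber-physical system must divide a limited security budget among many assets, knowing that an adversary is dividing his own resources among the same assets. Multi-target attacker-defender games are a standard model of this conflict \cite{guan}. Their classical analysis assumes that the players evaluate risks correctly. People, however, tend to overweight small probabilities \cite{kt,tk,prelec}, and a well-defended system is one in which all breach probabilities are small. This raises a basic question: if rational players would reach a given level of security, what level can behavioral players reach?

Probability weighting has been studied in interdependent security games \cite{hota}, in network interdiction \cite{sanjab}, and in a sequential game with two sites \cite{seq}. When there is no strategic attacker, it is known to move investments toward valuable assets \cite{hetero}. For attack graphs, \cite{tcns} introduced the Price of Behavioral Anarchy and bounded it by a quantity exponential in the total defense budget. A bound of the same kind for quantal response with two sites appears in \cite{azim}. Such bounds do not depend on the degree of bias, and they give no guarantee as the budget grows.

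Our starting point is the game of Abdallah, Cason, Bagchi and Sundaram \cite{source}, in which both players have budgets and both may weight probabilities. They proved that an equilibrium exists when success probabilities stay below $1/e$. In simulations with four assets, they observed that a more biased defender concentrates on the most valuable asset and suffers a larger true loss. They did not bound this effect, and they left the study of a behavioral attacker, and of the sequential game with many assets, for future work.

In this paper, we find the size and the direction of the effect. Take common asset values that sum to one, success probabilities below $1/e$ that satisfy the assumptions of \cite{source}, and Prelec parameters $\alpha_\D,\alpha_\A<1$ for the defender and the attacker. If rational play gives the loss $e^{-k}$ and a behavioral equilibrium gives the true loss $e^{-s}$, we show that
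\begin{equation}\label{eq:law}
k^{\alpha_\D}\le s\le 2k-1 .
\end{equation}
Both ends are asymptotically attained as $k\to\infty$. A biased defender can therefore give up all but a vanishing fraction of the security level $k$, while a biased attacker can at most double it. Our results are as follows.
\begin{itemize}
\item For common valuations and a class of weighting functions that contains Prelec's, Theorem~\ref{thm:range} identifies the extreme losses exactly, and Theorem~\ref{thm:asym} evaluates them for large $k$.
\item For common valuations, Theorem~\ref{thm:seq} shows that the left side of \eqref{eq:law} is exact for every $k>1$ when the defender moves first against a rational attacker. For Prelec players who move simultaneously, Proposition~\ref{prop:nocap} removes the cap $1/e$, at the cost of additive constants in \eqref{eq:law}.
\item For exponential success functions, a rational attacker and arbitrary valuations, Theorem~\ref{thm:dir} proves the shift in investments observed in \cite{source}, and determines exactly when the observed increase in loss is guaranteed. Theorem~\ref{thm:gen} shows that the defender's bias alone then reaches both ends of \eqref{eq:law} to first order.
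\end{itemize}

We compare an equilibrium with a benchmark through a variational inequality, and then turn solutions of that inequality into games. This method comes from the study of selfish routing \cite{rough,correa}, and \cite{meir} applies it to biased agents. The attacker's side of our problem is related to the price of fairness \cite{bft1,bft2,cao}, since an attacker who weights $p$ as $p^\gamma$ solves a $(1-\gamma)$-fair allocation problem. For this power weighting, our exponent $2-\gamma$ corresponds to the efficiency ratio of order $n^{-(1-\gamma)/(2-\gamma)}$ for $n$ agents in \cite{bft2}. Our bounds cover general weighting functions and do not depend on $n$. That a bias can help a player by acting as a commitment is known in general \cite{hss}; Theorem~\ref{thm:gen} measures how much it can help here.

\section{The Multi-Target Security Game Framework}

We first recall the model of \cite{source} and define the rational benchmark.

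\subsection{Strategic Defender and Attacker}

There are $n$ assets. If asset $i$ is compromised, the defender $\D$ loses $L_i>0$ and the attacker $\A$ gains $G_i>0$. Rescaling a player's values does not affect that player's decisions, so we take $\sum_iL_i=\sum_iG_i=1$. The game has \emph{common valuations} if $G_i=L_i$ for all $i$. Given budgets $B\ge0$ and $P>0$, the players choose investments from
\begin{align*}
X&=\{\x\in\mathbb{R}^n_{\ge0}:\textstyle\sum_ix_i\le B\},\\
Y&=\{\y\in\mathbb{R}^n_{\ge0}:\textstyle\sum_iy_i\le P\}.
\end{align*}
Asset $i$ is then compromised with probability $p_i(x_i,y_i)$. We fix a cap $\pb\in(0,1]$; the setting of \cite{source} is $\pb=1/e$.

\begin{assumption}\label{as:p}
Each $p_i(x,y)$ is twice differentiable, with $p_i(x,0)=0$ and $0<p_i(x,y)<\pb$ for $y>0$. It is log-convex and decreases to zero in $x$, and it is increasing and concave in $y$. Moreover, $p_i\,\partial_x\partial_yp_i\le\partial_xp_i\,\partial_yp_i$.
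\end{assumption}

Our bounds do not use the last inequality, and all our examples satisfy it with equality. The main example in \cite{source} is
\begin{equation}\label{eq:exp}
p_i(x_i,y_i)=e^{-x_i-a_i}(1-e^{-y_i}),
\end{equation}
where $a_i\ge\log(1/\pb)$ is a pre-existing defense.

\subsection{True Loss and the Rational Benchmark}

The \emph{true loss} is $T(\x,\y)=\sum_iL_ip_i(x_i,y_i)$. It is continuous, convex in $\x$ and concave in $\y$, so the minimax theorem \cite{sion} gives
\begin{equation}\label{eq:V}
V\triangleq\min_{\x\in X}\max_{\y\in Y}T(\x,\y)=\max_{\y\in Y}\min_{\x\in X}T(\x,\y).
\end{equation}
Note that $0<V<\pb$. We write $\x^*$ and $\y^*$ for strategies that attain the outer minimum and the outer maximum. Under common valuations, $V$ is the loss at every equilibrium between rational players.

\section{The Behavioral Multi-Target Security Game}

\subsection{Nonlinear Probability Weighting}

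A behavioral player perceives a probability $p$ as $w(p)$. We put
\[
\kappa(p)\triangleq p\,w'(p).
\]

\begin{assumption}\label{as:w}
Each player's weighting function $w$ is continuous on $[0,\pb]$ and continuously differentiable on $(0,\pb]$, with $w(0)=0$ and $w(\pb)=\pb$. The derivative $w'$ is positive and nonincreasing, and $\kappa$ is nondecreasing.
\end{assumption}

In words, $w$ is concave in $p$ and convex in $\log p$. The condition $w(\pb)=\pb$ only fixes the scale. Concavity gives $p\le w(p)$ and $\kappa(p)\le w(p)$. A \emph{rational} player has $w(p)=p$.

The Prelec function \cite{prelec} with parameter $\alpha\in(0,1]$ satisfies, for $t=\log(1/p)$,
\begin{equation}\label{eq:prelec}
w(p)=e^{-t^\alpha},\qquad \kappa(p)=\alpha t^{\alpha-1}e^{-t^\alpha}.
\end{equation}
Here $d\log\kappa/d\log p=\alpha t^{\alpha-1}+(1-\alpha)/t$, which lies in $(0,1]$ for $t\ge1$. Thus Assumption~\ref{as:w} holds with $\pb=1/e$, and $w'(1/e)=\alpha$. Moreover, $\kappa$ is strictly increasing, and $w'$ is strictly decreasing on $(0,1/e]$ when $\alpha<1$.

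For asymptotic statements we use a regularity condition of the von Mises type, familiar from extreme value theory \cite{resnick}.

\begin{definition}\label{def:index}
Let $\sigma(t)=w(e^{-t})/\kappa(e^{-t})$. We say that $w$ has \emph{index} $\gamma\in[0,1)$ if $\sigma$ is continuously differentiable, $1/\sigma(t)\to\gamma$ and $\sigma'(t)\to0$ as $t\to\infty$.
\end{definition}

Every Prelec function with $\alpha<1$ has index $0$, since $\sigma(t)=t^{1-\alpha}/\alpha$. A multiple of $p^\gamma$ with $0<\gamma<1$ has index $\gamma$. In general, the derivative of $\log w(e^{-t})$ is $-1/\sigma(t)$, and $1\le\sigma(t)=o(t)$. Hence a function of index $\gamma$ satisfies
\begin{equation}\label{eq:index}
w(p)=p^{\gamma+o(1)},\quad \kappa(p)=p^{\gamma+o(1)}\quad(p\to0).
\end{equation}

\subsection{Game Formulation}

The defender minimizes $C_\D$ and the attacker maximizes $U_\A$, where
\begin{align*}
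C_\D(\x,\y)&=\textstyle\sum_iL_i\,w_\D(p_i(x_i,y_i)),\\
U_\A(\x,\y)&=\textstyle\sum_iG_i\,w_\A(p_i(x_i,y_i)).
\end{align*}
A pure-strategy Nash equilibrium (PNE) is a pair of mutual best responses. Under Assumptions~\ref{as:p} and~\ref{as:w}, $C_\D$ is convex in $\x$ and $U_\A$ is concave in $\y$. A PNE therefore exists \cite{rosen}, and first-order conditions are sufficient for a best response. We do not assume that the PNE is unique. We omit the subscript on $w$ and $\kappa$ when only one player is under discussion.

\section{Range of the True Loss at Equilibrium}\label{sec:range}

In this section, we reduce the search over all games to two problems that involve only the weighting functions. For $0<v<\pb$, define
\begin{align}
\Tu(v)&\triangleq\sup\big\{\E p:\ \E q\le v,\ \E[\kappa_\D(p)\log\tfrac pq]\le0\big\},\label{eq:Tu}\\
\Tl(v)&\triangleq\inf\big\{\E p:\ \E q\ge v,\ \E[w_\A'(p)(q-p)]\le0\big\}.\label{eq:Tl}
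\end{align}
Here $(p,q)$ ranges over random pairs that take finitely many values in $(0,\pb)^2$; in \eqref{eq:Tl} we also allow $q=0$. The constant pair $(v,v)$ is feasible in both problems, and both functions are nondecreasing. Mixing two feasible distributions shows that $\Tu$ is concave, and hence continuous on $(0,\pb)$.

\begin{lemma}\label{lem:vi}
Let Assumptions~\ref{as:p} and~\ref{as:w} hold.
\begin{enumerate}
\item If $\x$ is a best response to $\y$, then $T(\x,\y)\le\Tu(V)$.
\item If valuations are common and $\y$ is a best response to $\x$, then $T(\x,\y)\ge\Tl(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_i=p_i(x_i,y_i)$, and draw asset $i$ with probability $L_i$.

(i) Let $q_i=p_i(x_i^*,y_i)$, so that $\E q\le V$. Assets with $y_i=0$ have $p_i=q_i=0$. On every other asset, log-convexity shows that the defense $(1-\eta)\x+\eta\x^*$ gives probability at most $p_i^{1-\eta}q_i^\eta$. Since $\x$ is a best response, for $0<\eta<1$,
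\[
\sum_{y_i>0}L_i\big[w(p_i^{1-\eta}q_i^\eta)-w(p_i)\big]\ge0.
\]
Dividing by $\eta$ and letting $\eta\to0$ gives
\[
\sum_{y_i>0}L_i\kappa(p_i)\log(p_i/q_i)\le0.
\]
Assign the pair $(\delta,\delta)$ to the assets with $y_i=0$. Then \eqref{eq:Tu} gives $T\le\Tu(V+\delta)$, and we let $\delta\to0$.

(ii) Let $q_i=p_i(x_i,y_i^*)$, so that $\E q\ge V$. By concavity, the attack $(1-\eta)\y+\eta\y^*$ gives probability at least $p_i+\eta(q_i-p_i)$ on asset $i$. Hence
\[
\sum_iL_i\,\frac{w(p_i+\eta(q_i-p_i))-w(p_i)}{\eta}\le0.
\]
If $p_i>0$, the quotient tends to $w'(p_i)(q_i-p_i)$ as $\eta\to0$. If $p_i=0$, it is at least $w'(\delta)q_i\ge w'(\delta)(q_i-\delta)$ for $\eta\le\delta$. Replacing each zero $p_i$ by $\delta$ thus gives a feasible pair in \eqref{eq:Tl}. So $\Tl(V)\le T+\delta$ for all small $\delta>0$.
\end{proof}

We next show that these two inequalities are the only constraints on the extreme losses.

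\begin{lemma}\label{lem:real}
Fix $w_\D$ and $w_\A$ satisfying Assumption~\ref{as:w}, $v\in(0,\pb)$ and $\epsilon>0$. There are games with common valuations that satisfy Assumption~\ref{as:p} and have the following properties.
\begin{enumerate}
\item $V\le v$, and some PNE has $T>\Tu(v)-\epsilon$. This game has $B>0$ and uses \eqref{eq:exp} with all $a_i=\log(1/\pb)$.
\item $V\ge v$, and some PNE has $T<\Tl(v)+\epsilon$. This game has $B=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By continuity of $\Tu$, some feasible pair in \eqref{eq:Tu} has $\E q<v$ and $\E p>\Tu(v)-\epsilon$. Let it take the value $(p_j,q_j)$ with probability $\pi_j>0$. After increasing the $q_j$ slightly, we may assume that
\begin{equation}\label{eq:strict}
\textstyle\sum_j\pi_j\kappa_\D(p_j)\log(p_j/q_j)<0 .
\end{equation}
All three inequalities are strict. We may therefore perturb $\pi$ so that $\pi_j\kappa_\D(p_j)=\lambda n_j$ for some $\lambda>0$ and positive integers $n_j$.

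Create $n_j$ assets of type $j$, each of value $\pi_j/n_j$. For $\mu>0$, define the investments in each such asset by
\[
e^{y_j}-1=\frac{\pi_j\kappa_\A(p_j)}{n_j\mu},\qquad x_j=\log\frac{\pb\,(1-e^{-y_j})}{p_j}.
\]
As $\mu\to0$, we have $x_j\to\log(\pb/p_j)>0$. Set $B=\sum_jn_jx_j$ and $P=\sum_jn_jy_j$. Each asset of type $j$ is compromised with probability $p_j$. The derivative of $C_\D$ in each defense investment is $-\lambda$, and the derivative of $U_\A$ in each attack investment is $\mu$. So this profile is a PNE, with $T=\E p$.

The defense $\tilde x_j=\log(\pb/q_j)$ keeps the probability of type $j$ below $q_j$ against every attack. As $\mu\to0$, its total cost minus $B$ tends to $\sum_jn_j\log(p_j/q_j)$, which is negative by \eqref{eq:strict}. For small $\mu$ it is affordable, and so $V\le\E q<v$.

(ii) Take a feasible pair in \eqref{eq:Tl} with $\E p<\Tl(v)+\epsilon$, with the same notation for its values. Choose a smooth, increasing, concave function $g<\pb$ that equals the identity on an interval containing $0$ and all $p_j$ and $q_j$. Let asset $j$ have value $\pi_j$ and success function $e^{-x}g(y/c_j)$, where $c_j=\pi_jw_\A'(p_j)$. Set $B=0$ and $P=\sum_jc_jp_j$.

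At the attack $y_j=c_jp_j$, all the attacker's marginal utilities equal $1$. This attack is therefore a best response, and $T=\E p$. The attack $\tilde y_j=c_jq_j$ is affordable by the constraint in \eqref{eq:Tl}, so $V\ge\E q\ge v$.
\end{proof}

\begin{lemma}\label{lem:explicit}
Under Assumption~\ref{as:w}, $\Tu(v)\le w_\D(v)$ and $\Tl(v)\ge v^2/\pb$.
\end{lemma}

\begin{proof}
Since $w$ is convex in $\log p$, we have $w(q)\ge w(p)+\kappa(p)\log(q/p)$. For a feasible pair in \eqref{eq:Tu}, this and Jensen's inequality give
\[
\E p\le\E w(p)\le\E w(q)\le w(v).
\]

Now take a feasible pair in \eqref{eq:Tl}. Put $u=\E p$, $\tau=\frac12\sqrt{\pb u}$ and $A=\pb/(4\tau)$. By Assumption~\ref{as:w}, the ratio $\rho=w'(p)/w'(\tau)$ lies between $1$ and $\tau/p$. We claim that
\begin{equation}\label{eq:point}
\rho\,(q-p)\ge q-\tau-Ap .
\end{equation}
The left side is linear in $\rho$, so it suffices to check the two endpoints. For $\rho=1$ we need $\tau+Ap\ge p$. This is linear in $p$, and it holds at $p=0$ and at $p=\pb$, because $\tau+\pb^2/(4\tau)\ge\pb$. For $\rho=\tau/p$ we need $\tau q/p+Ap\ge q$. This holds because $\tau q/p+Ap\ge2\sqrt{\tau Aq}=\sqrt{\pb q}$.

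Taking expectations in \eqref{eq:point} gives $v\le\tau+Au=\sqrt{\pb u}$.
\end{proof}

Together, the three lemmas and the monotonicity of $\Tu$ and $\Tl$ prove the following result.

\begin{theorem}\label{thm:range}
Fix weighting functions satisfying Assumption~\ref{as:w}, and consider the games with common valuations that satisfy Assumption~\ref{as:p}. At every PNE,
\begin{equation}\label{eq:main}
V^2/\pb\ \le\ \Tl(V)\ \le\ T\ \le\ \Tu(V)\ \le\ w_\D(V).
\end{equation}
For every $v\in(0,\pb)$, the supremum of the equilibrium loss over the games with $V\le v$ equals $\Tu(v)$. Its infimum over the games with $V\ge v$ equals $\Tl(v)$.
\end{theorem}

Thus the largest loss depends only on the defender's weighting function, and the smallest only on the attacker's. For Prelec players and $\pb=1/e$, taking logarithms in \eqref{eq:main} gives \eqref{eq:law}.

\begin{remark}
The upper bounds in \eqref{eq:main} hold for arbitrary $G$. The lower bounds hold for arbitrary $L$ if $T$ and $V$ are computed with the weights $G_i$. The proof of Lemma~\ref{lem:vi} also applies to interdependent assets. It works for any compact convex strategy sets and any continuous probabilities $p_i(\x,\y)\in(0,\pb)$ that are log-convex in $\x$ and concave in $\y$.
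\end{remark}

\section{Properties of the Extreme Losses}

We now evaluate $\Tu$ and $\Tl$ for well-defended systems. We then change the order of play and remove the cap. From here on, $k=\log(1/v)$.

\subsection{Well-Defended Systems}

The defender's side is governed by the function
\[
R(q)\triangleq\sup_{0<p\le q}\kappa(p)\log(q/p).
\]

\begin{lemma}\label{lem:R}
Under Assumption~\ref{as:w}, $R(q)\le w(q)$. If $w$ also has an index, then $R(q)/w(q)\to1/e$ as $q\to0$.
\end{lemma}

\begin{proof}
The first claim follows from $w(q)\ge\int_p^q\kappa(r)\,dr/r\ge\kappa(p)\log(q/p)$.

For the second, let $W(t)=w(e^{-t})$ and $K(t)=\kappa(e^{-t})$, so that $K=-W'=W/\sigma$. For $q=e^{-t}$,
\[
\frac{R(q)}{w(q)}=\sup_{h\ge0}\ h\,\frac{K(t+h\sigma(t))}{K(t)} .
\]
Since $\sigma'\to0$, we have $\sigma(t+h\sigma(t))/\sigma(t)\to1$ uniformly for $0\le h\le4$. Integrating $(\log W)'=-1/\sigma$ then gives $W(t+h\sigma(t))/W(t)\to e^{-h}$ uniformly on this range. The same limit holds for $K$. The supremum over $h\le4$ therefore tends to $\max_hhe^{-h}=1/e$.

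For $h\ge4$, the monotonicity of $K$ and $W$ gives
\[
\tfrac12h\sigma(t)K(t+h\sigma(t))\le W(t+2\sigma(t)).
\]
So the supremum over $h\ge4$ is at most $2e^{-2}+o(1)$, which is eventually below $1/e$.
\end{proof}

\begin{theorem}\label{thm:asym}
Let Assumption~\ref{as:w} hold, and let $v\to0$.
\begin{enumerate}
\item If $w_\D$ has index $\gamma\in[0,1)$, then
\begin{equation}\label{eq:asymU}
\Tu(v)\sim\frac{w_\D(v)}{e\,w_\D'(\pb)\,(1-\gamma)\,k}.
\end{equation}
\item If $w_\A$ has index $\gamma\in[0,1)$, then $\Tl(v)=v^{2-\gamma+o(1)}$.
\item For $\pb=1/e$ and Prelec parameters $\alpha_\D,\alpha_\A<1$,
\begin{align*}
\Tu(v)&\sim\frac{\exp(-k^{\alpha_\D})}{e\,\alpha_\D\,k},\\
\Tl(v)&=v^2\exp\big((2^{\alpha_\A}-1+o(1))\,k^{\alpha_\A}\big).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $F(v)$ be the right side of \eqref{eq:asymU}. By \eqref{eq:index}, $w(v)/v\to\infty$ and $\log(F(v)/v)\sim(1-\gamma)k$.

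For all $p,q\in(0,\pb)$,
\[
\kappa(p)\log(p/q)\ge w'(\pb)\,p\log(p/q)-R(q).
\]
For $p\ge q$ this follows from $\kappa(p)\ge w'(\pb)p$. For $p<q$ it follows from the definition of $R$. Take a feasible pair in \eqref{eq:Tu} and put $u=\E p$. The log-sum inequality gives $\E[p\log(p/q)]\ge u\log(u/v)$, and therefore
\[
w'(\pb)\,u\log(u/v)\le\E R(q).
\]
By Lemma~\ref{lem:R}, for each $\epsilon>0$ there is a constant $C_\epsilon$ with $R(q)\le(1/e+\epsilon)w(q)+C_\epsilon q$ for all $q$. Jensen's inequality now gives $\E R(q)\le(1/e+o(1))w(v)$, uniformly over feasible pairs. If $u\ge F(v)$, then $\log(u/v)\ge(1-o(1))(1-\gamma)k$, so $u\le(1+o(1))F(v)$. This proves the upper estimate.

For the lower estimate, fix $r\in(0,\pb)$ and $\epsilon\in(0,1)$. Concavity gives $w((1-\epsilon)v)\ge(1-\epsilon)w(v)$. By Lemma~\ref{lem:R}, for small $v$ there is thus a $b>0$ with
\[
\kappa(b)\log\frac{(1-\epsilon)v}{b}\ge\frac{(1-\epsilon)^2}{e}\,w(v).
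\]
Let $(p,q)$ equal $(r,\epsilon v/m)$ with probability
\[
m=\frac{(1-\epsilon)^3\,w(v)}{e\,\kappa(r)(1-\gamma)k},
\]
and $(b,(1-\epsilon)v)$ otherwise. Then $m\to0$, $v/m\to0$ and $\E q\le v$. Also $\log(rm/(\epsilon v))\sim(1-\gamma)k$. It follows that
\[
\E[\kappa(p)\log\tfrac pq]\le\big((1-\epsilon)^3-(1-\epsilon)^2+o(1)\big)\frac{w(v)}{e},
\]
which is negative for small $v$. Hence
\[
\Tu(v)\ge mr=(1-\epsilon)^3F(v)\,w'(\pb)/w'(r).
\]
Letting $\epsilon\to0$ and $r\to\pb$ proves \eqref{eq:asymU}.

(ii) Take a feasible pair in \eqref{eq:Tl}, and write $u=\E p=e^{-s}$. We have $\E[w'(p)q]\le\E\kappa(p)\le w(u)$. For $\tau\in(0,\pb]$, split $\E q$ according to whether $p>\tau$. Markov's inequality and the monotonicity of $w'$ give
\[
v\le\frac{\pb\,u}{\tau}+\frac{w(u)}{w'(\tau)} .
\]
If $u\le v/2$, we may take $\tau=2\pb u/v$, and obtain
\begin{equation}\label{eq:key}
v\,w'(2\pb u/v)\le2w(u).
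\end{equation}
In this case $k\le s\le2k$, by Lemma~\ref{lem:explicit}. Taking logarithms in \eqref{eq:key} and using \eqref{eq:index} gives
\[
-k+(1-\gamma)(s-k)\le-\gamma s+o(k),
\]
uniformly in $s$. Thus $s\le(2-\gamma+o(1))k$. This conclusion is immediate when $u>v/2$.

Conversely, let $(p,q)$ equal $(a,\pb/2)$ with probability $m=2v/\pb$, and $(b,0)$ otherwise. Then $\E q=v$ and $\E p\le ma+b$. The pair is feasible whenever
\begin{equation}\label{eq:feas}
v\,w'(a)\le(1-m)\,\kappa(b).
\end{equation}
Choose $b=v^{2-\gamma}$ and $a=v^{1-\gamma-\epsilon}$, with $0<\epsilon<1-\gamma$. By \eqref{eq:index}, the ratio of the left side of \eqref{eq:feas} to the right side is $v^{\epsilon(1-\gamma)+o(1)}$, which tends to zero. Hence $\Tl(v)=O(v^{2-\gamma-\epsilon})$.

(iii) The first formula is a special case of (i). For the second, put $\alpha=\alpha_\A$. By \eqref{eq:prelec},
\[
\log w'(e^{-t})=t-t^\alpha+O(1+\log t).
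\]
It suffices to consider feasible pairs with $u\le2\Tl(v)$. For these, $s=(2+o(1))k$ by (ii), and \eqref{eq:key} gives
\begin{align*}
s&\le2k-s^\alpha+(s-k)^\alpha+O(\log k)\\
&=2k-(2^\alpha-1+o(1))k^\alpha .
\end{align*}
Conversely, take $b=v^2$ and $a=v\exp((2^\alpha-1+\epsilon)k^\alpha)$. The logarithms of the two sides of \eqref{eq:feas} are $-(2^\alpha+\epsilon+o(1))k^\alpha$ and $-(2^\alpha+o(1))k^\alpha$. The pair is thus feasible for small $v$, and $\Tl(v)=O(va)$. Let $\epsilon\to0$.
\end{proof}

In terms of exponents, the extreme losses are $v^{\gamma_\D+o(1)}$ and $v^{2-\gamma_\A+o(1)}$. Every Prelec parameter below one, however close to one, gives the widest possible range of exponents, from $0$ to $2$.

\subsection{The Sequential Game}

Suppose now that the attacker observes $\x$ before he moves. An equilibrium of this sequential game consists of a rule $\beta$ that assigns a best response to each defense, and a defense $\x$ that minimizes $C_\D(\x,\beta(\x))$. An equilibrium exists: the graph of the attacker's best responses is compact, and he can break ties so as to minimize $C_\D$.

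\begin{theorem}\label{thm:seq}
Under Assumptions~\ref{as:p} and~\ref{as:w} and common valuations, every equilibrium of the sequential game has $\Tl(V)\le T\le w_\D(V)$. For every $v\in(0,\pb)$, the infimum of $T$ over the games with $V\ge v$ is $\Tl(v)$. If the attacker is rational, the supremum of $T$ over the games with $V\le v$ is exactly $w_\D(v)$, and games with at most two assets approach it.
\end{theorem}

\begin{proof}
The claims about $\Tl$ follow from Lemma~\ref{lem:vi}(ii) and Lemma~\ref{lem:real}(ii), since the order of play is irrelevant when $B=0$. Write $w=w_\D$. By Jensen's inequality,
\[
T\le C_\D(\x,\beta(\x))\le C_\D(\x^*,\beta(\x^*))\le w(V).
\]

It remains to approach $w(v)$. If $w(v)=v$, one asset with $B=0$ and $p_1(0,P)=v$ suffices. Otherwise, we build a game in which the defender sacrifices one asset to draw the attacker completely away from the other. Fix $m$ with $v<m\pb<w(v)$. For $\epsilon>0$, put
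\[
d=e^\epsilon\,\frac{(1-m)v}{m},\quad c=e^{-\epsilon}\pb-d,\quad B=\log\frac cv .
\]
At $\epsilon=0$ we have $c>v$, so $B\ge\epsilon$ for small $\epsilon$. Let $\psi$ be smooth, concave and nondecreasing, with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. Take two assets with values $m$ and $1-m$, and let $P=1$. For small $\delta>0$ and $0\le y\le1$, define
\begin{align*}
p_1(x,y)&=e^{-x}\big(c\,\psi(y/\delta)+d\,y\big),\\
p_2(x,y)&=e^{-\delta x}\,v\,y .
\end{align*}
Since $c+d<\pb$ and $v<\pb$, the factors in $y$ extend to $y>1$ so that Assumption~\ref{as:p} holds. The defense $(B,0)$ gives $T\le mv+(1-m)v(y_1+y_2)\le v$, so $V\le v$.

Against the defense $(0,0)$, the only best response is $(1,0)$, because $md>(1-m)v$. The perceived cost is then $m\,w(c+d)<m\pb$.

Consider instead any defense with $x_1>\epsilon+\delta B$. Then $mde^{-x_1}<(1-m)ve^{-\delta x_2}$, so every best response has $y_1\le\delta$ and $y_2\ge1-\delta$. This gives $p_2\ge(1-\delta)e^{-\delta B}v$. Comparing the response with the attack $(\delta,1-\delta)$ gives $mp_1\ge mv-\delta v$. As $\delta\to0$, the perceived cost is therefore at least $w(v)-o(1)$, uniformly over these defenses. This exceeds $m\pb$ for small $\delta$.

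Hence every equilibrium has $x_1\le\epsilon+\delta B$. The attacker maximizes $T$ and could play $(1,0)$, so $T\ge m\pb\,e^{-2\epsilon-\delta B}$. Let $\delta\to0$, then $\epsilon\to0$, and then $m\pb\to w(v)$.
\end{proof}

For a rational defender facing a rational attacker with common valuations, moving first changes nothing. For a Prelec defender with $\alpha_\D<1$, it raises the worst-case loss by a factor asymptotic to $e\alpha_\D k$.

\subsection{Removing the Cap}

Above $1/e$, a Prelec function with $\alpha<1$ is convex, and the existence theorem of \cite{source} no longer applies. Mixed equilibria still exist \cite{glicksberg}, where each player evaluates a mixed profile by the expected perceived payoff. They obey the same bounds up to constants.

\begin{proposition}\label{prop:nocap}
Let valuations be common, let Assumption~\ref{as:p} hold with $\pb=1$, and let both players use Prelec functions on $[0,1]$. At every mixed Nash equilibrium, the expected true loss $T$ satisfies
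\[
(\alpha_\A V/12)^2\le T\le11\,w_\D(V).
\]
\end{proposition}

\begin{proof}
Take expectations over the equilibrium strategies and over an asset $i$ drawn with probability $L_i$. Let $p=p_i(x_i,y_i)$.

For the upper bound, we may assume that $V<1/e$. Let $q=p_i(x_i^*,y_i)$. On $[0,1]$ we have $p\le e\,w(p)$ and $w(q)\le w(\min\{q,1/e\})+eq$. Since deviating to $\x^*$ is not profitable,
\[
T\le e\,\E w(q)\le e\,(w(V)+eV)\le11\,w(V).
\]

For the lower bound, let $q=p_i(x_i,y_i^*)$, so that $\E q\ge V$. Let $\tau=\sqrt T$. This is positive, since otherwise deviating to $\y^*$ would be profitable. We may assume that $\tau\le1/(2e)$. Replacing $\y$ by $(1-\tau)\y+\tau\y^*$ is not profitable, so
\[
\Delta\triangleq w((1-\tau)p+\tau q)-w(p)
\]
has $\E\Delta\le0$. For $p\le1/e$ we have $w(p)-w((1-\tau)p)\le2\tau\kappa(p)$, where $\kappa(0)=0$. For $p\le\tau$, adding $\tau q$ to $(1-\tau)p$ raises $w$ by at least $\tau q\,w'(2\tau)\ge q\kappa(\tau)/2$. Therefore
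\[
\Delta\ge\begin{cases}
\kappa(\tau)(q/2-2\tau),&p\le\tau,\\
-2p\,\kappa(\tau),&\tau<p\le1/e,\\
-ep,&p>1/e.
\end{cases}
\]
By Markov's inequality, $p>\tau$ has probability at most $\tau$. Taking expectations gives
\[
\kappa(\tau)\big((V-\tau)/2-2\tau-2\tau^2\big)\le e\tau^2 .
\]
Since $\kappa(\tau)\ge\alpha_\A\tau$, we obtain $V\le(5+4\tau+2e/\alpha_\A)\tau\le12\tau/\alpha_\A$.
\end{proof}

\section{Effect of Bias under Arbitrary Valuations}\label{sec:gen}

When valuations differ, the loss under rational play can be below $V$, and the natural benchmark is the rational equilibrium itself. In this section, $L$ and $G$ are arbitrary and $B,P>0$. The success functions are \eqref{eq:exp} with $a_i\ge1$. The players move simultaneously, the attacker is rational, and the defender has Prelec parameter $\alpha\in(0,1]$. We write $z_+=\max\{z,0\}$.

\subsection{A Conservation Law}

We first show that the combined investment of the two players in each asset does not depend on the bias.

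\begin{lemma}\label{lem:cons}
Let $\mu>0$ be the unique number for which the quantities $z_i=(\log(G_i/\mu)-a_i)_+$ sum to $B+P$, and let $c_i=\mu/G_i$. For each $\alpha$ the PNE is unique, and it depends continuously on $\alpha$. It spends both budgets and satisfies $x_i+y_i=z_i$ for all $i$. Moreover, there is a $\lambda>0$ such that every asset with $z_i>0$ has $y_i>0$ and
\begin{gather}
c_i+p_i=c_ie^{y_i}=e^{-x_i-a_i}\le1/e,\label{eq:cons}\\
L_i\kappa(p_i)\le\lambda,\ \text{with equality if }x_i>0.\label{eq:kkt}
\end{gather}
\end{lemma}

\begin{proof}
At a PNE, the attacker spends all of $P$. His KKT conditions give $y_i=(\log(G_i/\tilde\mu)-a_i-x_i)_+$ for some $\tilde\mu>0$. Some asset is attacked, so the defender spends all of $B$, and she spends nothing on assets with $y_i=0$. Hence $x_i+y_i=(\log(G_i/\tilde\mu)-a_i)_+$ for all $i$. Summing over $i$ gives $\tilde\mu=\mu$. Now \eqref{eq:cons} follows from \eqref{eq:exp}, and \eqref{eq:kkt} is the defender's KKT condition.

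Suppose there is a second PNE, marked by tildes. Then $\tilde x_i>x_i$ and $\tilde x_j<x_j$ for some $i,j$. By \eqref{eq:cons}, $\tilde p_i<p_i$ and $\tilde p_j>p_j$. By \eqref{eq:kkt},
\begin{align*}
\tilde\lambda&=L_i\kappa(\tilde p_i)<L_i\kappa(p_i)\le\lambda,\\
\lambda&=L_j\kappa(p_j)<L_j\kappa(\tilde p_j)\le\tilde\lambda,
\end{align*}
which is impossible. Finally, the payoffs are jointly continuous in $(\alpha,\x,\y)$, so limits of equilibria are equilibria. Compactness and uniqueness then give continuity in $\alpha$.
\end{proof}

We denote this PNE by $(\x(\alpha),\y(\alpha))$ and its true loss by $T(\alpha)$. Assets with $z_i=0$ are neither attacked nor defended for any $\alpha$, and we omit them from the sums below.

\subsection{Direction of the Effect}

\begin{theorem}\label{thm:dir}
Consider the games of this section.
\begin{enumerate}
\item Let $\tilde\alpha<\alpha$. If $x_i(\tilde\alpha)>x_i(\alpha)$ and $x_j(\tilde\alpha)<x_j(\alpha)$, then $L_i>L_j$. On every asset, the attack changes by exactly the opposite of the change in defense.
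\item Fix $L$ and $G$. The loss $T(\alpha)$ is nonincreasing in $\alpha$ for all $B,P>0$ and all $a_1,\dots,a_n\ge1$ if and only if
\begin{equation}\label{eq:ratio}
\frac{G_i}{G_j}\ge\frac{L_i}{L_j}\quad\text{whenever }L_i>L_j .
\end{equation}
If \eqref{eq:ratio} fails, then some choice of $B$, $P$ and the $a_i$ gives $T(\alpha)<T(1)$ for all $\alpha<1$ close to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Mark the equilibrium at $\tilde\alpha$ by tildes, and put $t_l=\log(1/p_l)>1$. By \eqref{eq:cons}, $\tilde t_i>t_i$ and $\tilde t_j<t_j$. By \eqref{eq:prelec}, $\kappa(e^{-t})=\alpha e^{-\Phi_\alpha(t)}$, where $\Phi_\alpha(t)=t^\alpha+(1-\alpha)\log t$ is strictly increasing. Since $\tilde x_i>0$ and $x_j>0$, condition \eqref{eq:kkt} gives
\begin{align}
\Phi_{\tilde\alpha}(t_i)-\Phi_{\tilde\alpha}(t_j)&<\Phi_{\tilde\alpha}(\tilde t_i)-\Phi_{\tilde\alpha}(\tilde t_j)\notag\\
&\le\log(L_i/L_j)\label{eq:chain}\\
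&\le\Phi_\alpha(t_i)-\Phi_\alpha(t_j).\notag
\end{align}
So $H=\Phi_\alpha-\Phi_{\tilde\alpha}$ satisfies $H(t_i)>H(t_j)$. For $t\ge1$,
\[
tH'(t)=\alpha(t^\alpha-1)-\tilde\alpha(t^{\tilde\alpha}-1)\ge0 .
\]
Hence $t_i>t_j$. The first expression in \eqref{eq:chain} is then positive, so $L_i>L_j$. The claim about the attack follows from Lemma~\ref{lem:cons}.

(ii) By \eqref{eq:cons}, the equilibrium loss is $\sum_lL_lc_l(e^{y_l}-1)$. This is a convex function of $\y$ that does not involve $\alpha$. Its partial derivatives at $\y(\alpha)$ are
\[
M_l=L_lp_l+\mu L_l/G_l .
\]
Assume \eqref{eq:ratio}, and take any $i,j$ with $\tilde y_i<y_i$ and $\tilde y_j>y_j$. The proof of (i) shows that $L_i>L_j$, $p_i<p_j$ and $L_i\kappa(p_i)\le L_j\kappa(p_j)$. Since $w'(p_i)\ge w'(p_j)$, we get $L_ip_i\le L_jp_j$. With \eqref{eq:ratio}, this gives $M_i\le M_j$. The changes $\tilde y_l-y_l$ sum to zero, so convexity yields
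\[
T(\tilde\alpha)-T(\alpha)\ge\textstyle\sum_lM_l(\tilde y_l-y_l)\ge0 .
\]

Conversely, suppose that $L_i>L_j$ and $L_i/G_i>L_j/G_j$. Take a small $\mu>0$. For $l\in\{i,j\}$, set $a_l=1$ and
\[
x_l=-1-\log\Big(\frac{\mu}{L_l}+\frac{\mu}{G_l}\Big),\quad y_l=\log\Big(1+\frac{G_l}{L_l}\Big).
\]
These investments are positive. For every other asset, set $x_l=y_l=0$ and $a_l=\max\{1,\log(G_l/\mu)\}$. Let $B$ and $P$ be the totals. The KKT conditions show that this is the PNE at $\alpha=1$, with $L_ip_i=L_jp_j=\mu$. Thus $M_i>M_j$.

This profile is not a PNE for any $\alpha<1$. Indeed, \eqref{eq:kkt} would force $w'(p_i)=w'(p_j)$, although $p_i<p_j<1/e$. By (i) and Lemma~\ref{lem:cons}, the PNE at $\alpha<1$ therefore moves an amount $\eta>0$ of attack from $i$ to $j$, and $\eta\to0$ as $\alpha\to1$. For $\alpha$ close to $1$,
\[
T(\alpha)-T(1)=-(M_i-M_j)\eta+O(\eta^2)<0 .
\]
This completes the proof.
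\end{proof}

Common valuations satisfy \eqref{eq:ratio}. The same ratio condition appears in \cite[Prop.~2]{source}, where it is used to order the investments of rational players.

\subsection{Size of the Effect}

\begin{theorem}\label{thm:gen}
Fix $\alpha\in(0,1)$. Over all games of this section, as $v\to0$,
\begin{align}
\sup\{T(\alpha):T(1)\le v\}&=\exp\big(-(1+o(1))k^\alpha\big),\label{eq:harm}\\
\inf\{T(\alpha):T(1)\ge v\}&=(1+o(1))\,e^2v^2 .\label{eq:help}
\end{align}
\end{theorem}

\begin{proof}
Let $p_i$ and $q_i$ be the equilibrium probabilities at $\alpha$ and at $1$. By \eqref{eq:cons},
\[
D_i\triangleq x_i(1)-x_i(\alpha)=\log\frac{c_i+p_i}{c_i+q_i}.
\]
The numerator and the denominator are both at most $1/e$. So $D_i$ has the sign of $p_i-q_i$, and
\begin{equation}\label{eq:D}
e\,|p_i-q_i|\le|D_i|\le|\log(p_i/q_i)| .
\end{equation}
Both defenses spend $B$, so \eqref{eq:kkt} at $\alpha$ and at $1$ gives
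\begin{equation}\label{eq:two}
\textstyle\sum_iL_i\kappa(p_i)D_i\le0,\qquad\sum_iL_iq_iD_i\ge0 .
\end{equation}

We first prove \eqref{eq:harm}. Separate the positive and negative terms of the first sum in \eqref{eq:two}. By \eqref{eq:D}, Lemma~\ref{lem:R} and Jensen's inequality,
\[
e\textstyle\sum_iL_i\kappa(p_i)(p_i-q_i)_+\le\sum_iL_iR(q_i)\le w(T(1)).
\]
Suppose that $T(1)\le v$, and put $\tau=T(\alpha)/4$. If $\tau<v$, the upper estimate is immediate. Otherwise, the inequality $\kappa(p)(p-q)_+\ge\kappa(\tau)(p-q-\tau)$ gives $2e\,\tau\kappa(\tau)\le e^{-k^\alpha}$. This forces $\tau\to0$. Since $\kappa(\tau)=\tau^{o(1)}$, we obtain $\log(1/\tau)\ge(1-o(1))k^\alpha$. The matching estimate follows from Lemma~\ref{lem:real}(i) with a rational attacker, where $T(1)=V$, and from Theorem~\ref{thm:asym}(i).

We turn to \eqref{eq:help}. Treat the second sum in \eqref{eq:two} in the same way, and use $q\log(p/q)\le p/e$. This gives
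\[
e\textstyle\sum_iL_iq_i(q_i-p_i)_+\le T(\alpha)/e .
\]
Since $q(q-p)_+\ge(q-p)_+^2$, Jensen's inequality yields
\[
T(\alpha)\ge e^2\big(T(1)-T(\alpha)\big)_+^2 .
\]
If $T(1)\ge v$, it follows that $T(\alpha)\ge(1-o(1))e^2v^2$.

To attain this value, we use two types of assets. Put $q_1=v$, $p_2=e^{-2}$ and $q_2=e^{-3}$, and define $p_1$ by
\begin{equation}\label{eq:match}
\kappa(p_1)/q_1=\kappa(p_2)/q_2 .
\end{equation}
Because $\kappa(v^3)/v\to\infty$, we have $p_1<v^3$ for small $v$. Let $c_1=1/e-2v$ and $0<c_2<v$, and define $D_1$ and $D_2$ by the formula above. Then $D_1\sim-ev$ and $D_2\to1$. Since $D_2$ is continuous and strictly monotone in $c_2$, we can choose $c_2$ so that $n_1D_1+n_2D_2=0$ for some positive integers $n_1,n_2$.

Create $n_j$ assets of type $j$. Give each the pre-existing defense $1$, a loss proportional to $1/q_j$ and a gain proportional to $1/c_j$. For $r=p$ and for $r=q$, consider the positive investments
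\[
x_j=-1-\log(c_j+r_j),\qquad y_j=\log(1+r_j/c_j).
\]
They give the probabilities $r_j$. The two profiles use the same budgets, because $n_1D_1+n_2D_2=0$. In both profiles, the attacker's marginal utilities $G_jc_j$ are equal across assets. For $r=q$, the rational defender's marginals $L_jq_j$ are equal. For $r=p$, the behavioral defender's marginals $L_j\kappa(p_j)$ are equal, by \eqref{eq:match}. So these profiles are the equilibria at $1$ and at $\alpha$.

Let $\pi_j$ be the total loss value of type $j$. Then
\[
\frac{\pi_2}{\pi_1}=\frac{|D_1|\,q_1}{D_2\,q_2}\sim e^4v^2 .
\]
Therefore $T(1)=\pi_1v+\pi_2e^{-3}\ge v$, while $T(\alpha)=\pi_1p_1+\pi_2e^{-2}\sim e^2v^2$.
\end{proof}

\begin{remark}
The extreme values are taken over all budgets. In the games of this section with common valuations, \eqref{eq:cons} gives $T(\alpha)=\mu\sum_i(e^{y_i}-1)$. This lies between $\mu P$ and $\mu(e^P-1)$. Hence $T(\alpha)/T(1)\le(e^P-1)/P$ for every defense budget, and large ratios require a well-funded attacker.
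\end{remark}

\section{Numerical Illustration}

We now evaluate the formulas for Prelec weighting and $\pb=1/e$. Table~\ref{tab} lists the outer bounds in \eqref{eq:main}. By Theorem~\ref{thm:seq}, its last two columns are the worst-case losses of a defender who moves first against a rational attacker.

\begin{table}[h]
\centering
\caption{Bounds on the true loss under common valuations}\label{tab}
\begin{tabular}{c|c|c|c}
$V$&$eV^2$&$w_\D(V)$, $\alpha_\D=0.8$&$w_\D(V)$, $\alpha_\D=0.5$\\\hline
$10^{-2}$&$2.7\cdot10^{-4}$&$3.4\cdot10^{-2}$&$1.2\cdot10^{-1}$\\
$10^{-4}$&$2.7\cdot10^{-8}$&$2.7\cdot10^{-3}$&$4.8\cdot10^{-2}$\\
$10^{-6}$&$2.7\cdot10^{-12}$&$2.8\cdot10^{-4}$&$2.4\cdot10^{-2}$
\end{tabular}
\end{table}

For simultaneous play, take $\alpha_\D=0.5$. Let $(p,q)$ equal $(e^{-1.21},e^{-9})$ with probability $0.005$, and $(e^{-25},e^{-15})$ otherwise. Then $\E q<10^{-6}$, and the two contributions to $\E[\kappa(p)\log(p/q)]$ are about $0.0059$ and $-0.0067$. So the pair is feasible in \eqref{eq:Tu}, with $\E p>1.4\cdot10^{-3}$. Lemma~\ref{lem:real}(i) turns it into a game with the success function $e^{-x-1}(1-e^{-y})$ of \cite{source}, in which bias multiplies the true loss by more than $1400$. For comparison, the right side of \eqref{eq:asymU} is about $1.3\cdot10^{-3}$ at $v=10^{-6}$.

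\section{Conclusion}

We determined the extreme true losses that probability weighting can produce in multi-target security games with common valuations and capped success probabilities. Under Prelec weighting, the defender's bias can reduce a security level $k$ to about $k^{\alpha_\D}$, while the attacker's bias can at most double it. For exponential success functions and a rational attacker, we allowed arbitrary valuations, characterized when more bias never helps the defender, and found how much it can help or hurt her. Comparing behavioral and rational equilibria under arbitrary valuations for other success functions remains open. It would also be valuable to test the conservation law of Lemma~\ref{lem:cons} with human defenders, since its prediction does not require an estimate of their bias.

\begin{thebibliography}{99}

\bibitem{guan} P. Guan, M. He, J. Zhuang, and S. C. Hora, ``Modeling a multitarget attacker-defender game with budget constraints,'' \emph{Decision Analysis}, vol. 14, no. 2, 2017.

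\bibitem{kt} D. Kahneman and A. Tversky, ``Prospect theory: An analysis of decision under risk,'' \emph{Econometrica}, vol. 47, no. 2, 1979.

\bibitem{tk} A. Tversky and D. Kahneman, ``Advances in prospect theory: Cumulative representation of uncertainty,'' \emph{J. Risk and Uncertainty}, vol. 5, no. 4, 1992.

\bibitem{prelec} D. Prelec, ``The probability weighting function,'' \emph{Econometrica}, vol. 66, no. 3, 1998.

\bibitem{hota} A. R. Hota and S. Sundaram, ``Interdependent security games on networks under behavioral probability weighting,'' \emph{IEEE Trans. Control of Network Systems}, vol. 5, no. 1, 2018.

\bibitem{sanjab} A. Sanjab, W. Saad, and T. Ba\c{s}ar, ``Prospect theory for enhanced cyber-physical security of drone delivery systems: A network interdiction game,'' in \emph{IEEE Int. Conf. on Communications}, 2017.

\bibitem{seq} M. Abdallah, T. Cason, S. Bagchi, and S. Sundaram, ``The effect of behavioral probability weighting in a sequential defender-attacker game,'' in \emph{IEEE Conf. on Decision and Control}, 2020.

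\bibitem{hetero} M. Abdallah, P. Naghizadeh, T. Cason, S. Bagchi, and S. Sundaram, ``Protecting assets with heterogeneous valuations under behavioral probability weighting,'' in \emph{IEEE Conf. on Decision and Control}, 2019.

\bibitem{tcns} M. Abdallah, P. Naghizadeh, A. R. Hota, T. Cason, S. Bagchi, and S. Sundaram, ``Behavioral and game-theoretic security investments in interdependent systems modeled by attack graphs,'' \emph{IEEE Trans. Control of Network Systems}, vol. 7, no. 4, 2020.

\bibitem{azim} M. R. S. Azim and M. Abdallah, ``A quantal response analysis of defender-attacker sequential security games,'' arXiv:2408.00964, 2024.

\bibitem{source} M. Abdallah, T. Cason, S. Bagchi, and S. Sundaram, ``The effect of behavioral probability weighting in a simultaneous multi-target attacker-defender game,'' arXiv:2103.03392, 2021.

\bibitem{rough} T. Roughgarden, ``The price of anarchy is independent of the network topology,'' \emph{J. Computer and System Sciences}, vol. 67, no. 2, 2003.

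\bibitem{correa} J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, ``A geometric approach to the price of anarchy in nonatomic congestion games,'' \emph{Games and Economic Behavior}, vol. 64, no. 2, 2008.

\bibitem{meir} R. Meir and D. Parkes, ``Playing the wrong game: Bounding externalities in diverse populations of agents,'' arXiv:1411.1751.

\bibitem{bft1} D. Bertsimas, V. F. Farias, and N. Trichakis, ``The price of fairness,'' \emph{Operations Research}, vol. 59, no. 1, 2011.

\bibitem{bft2} D. Bertsimas, V. F. Farias, and N. Trichakis, ``On the efficiency-fairness trade-off,'' \emph{Management Science}, vol. 58, no. 12, 2012.

\bibitem{cao} Y. Cao, Y. Ding, and D. Granot, ``Tight bounds for the price of fairness,'' arXiv:2311.18339.

\bibitem{hss} A. Heifetz, C. Shannon, and Y. Spiegel, ``What to maximize if you must,'' \emph{J. Economic Theory}, vol. 133, no. 1, 2007.

\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Mathematics}, vol. 8, no. 1, 1958.

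\bibitem{resnick} S. I. Resnick, \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem{rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, no. 3, 1965.

\bibitem{glicksberg} I. L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. American Mathematical Society}, vol. 3, no. 1, 1952.

\end{thebibliography}

\end{document}
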